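# Computation networks of bounded treewidth for count-based and proportion-based combination functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** For inference in a recursive relational Bayesian network, each multilinear combination function is replaced by a computation network over Boolean variables. For *noisy-or* and *mean* this network can be a tree. We ask which other functions have exact computation networks whose treewidth is bounded in the number $n$ of inputs, and give the answer for two families. If the function depends only on the number of true inputs, the treewidth is bounded exactly when the function is generated by a finite Markov chain. Otherwise it is of order $\log n$ for infinitely many $n$. If the function is $g(x)$, where $x$ is the proportion of true inputs and $g$ is continuous on some interval, the treewidth is bounded exactly when $g$ agrees on the rationals in $(0,1)$ with an exponential polynomial that is constant or avoids the values 0 and 1 on $(0,1)$. A nonconstant exponential polynomial that attains 0 or 1 there requires treewidth $\Theta(\log n)$. The lower bounds hold for networks of any size and shape, and the upper bounds are attained by chains.

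**Keywords:** relational Bayesian networks, combination functions, causal independence, treewidth, nonnegative rank

## 1. Introduction

### 1.1. From noisy-or and mean to other combination functions

A node in a Bayesian network generated from a relational model often has one parent for each object in a large set. In recursive relational Bayesian networks [9], the distribution at such a node is specified by a *combination function*. Jaeger shows that for every multilinear combination function the resulting exponentially large table can be replaced by a *computation network* of polynomial size [9, theorems 4.8 and 4.9]. His general construction introduces many cycles. For *noisy-or* and *mean* he gives separate constructions that are trees. Since the cost of standard inference algorithms is governed by treewidth, one would like to know how special these two functions are.

Consider a committee of $n$ members, a proportion $x$ of whom support a motion. We might model the probability of a dispute as $4x(1-x)$, or more cautiously as $0.99\cdot 4x(1-x)$. Both are quadratic polynomials, and they are hard to tell apart numerically. Yet the second has computation networks whose treewidth does not depend on $n$, whereas the first requires treewidth of order $\log n$, and hence cliques with $n^{\Omega(1)}$ joint states. This paper identifies the property that makes the difference.

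### 1.2. Earlier work

#### 1.2.1. Decompositions of probability tables

Chain and tree decompositions are standard for causal independence models [7,17]. Díez and Galán [3] and Savický and Vomlel [14] obtain compact factorizations by admitting negative entries, so that the result is in general no longer a Bayesian network. Rosenkrantz et al. [12] work with symmetric tables directly, and obtain polynomial-time inference when the unmoralized graph has bounded treewidth. These works provide constructions and algorithms. We have not found a characterization of the tables for which a Bayesian network of bounded treewidth exists.

#### 1.2.2. Nonnegative representations

Theorems of Berstel and Soittola [2,15] characterize the sequences generated by the powers of one nonnegative matrix. We use Soittola's theorem for one of our constructions. Berstel's necessary condition does not apply to computation networks, which can have any shape, and different tables at every node and for every $n$.

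Glasser et al. [5] separate nonnegative from signed tensor networks. The usual tool for such separations is the nonnegative rank of the matrix obtained by splitting the inputs into two groups. For our purposes this tool is too weak. It yields only a constant in example 4.4. For $(2x-1)^2$ and even $n$ it yields at most $O(\log n)$ states, by a result of Hrubeš [8]. The support of this function is no better a guide: Ablayev et al. [1] show that its nondeterministic OBDD width is at least $\log n-O(1)$ infinitely often, but at most polylogarithmic. We obtain $n^{\Omega(1)}$ states in both cases by splitting the inputs into polynomially many groups at once.

#### 1.2.3. Bernoulli factories

Keane and O'Brien [10] determine the functions $g$ for which a $g(x)$-coin can be simulated from an unlimited supply of $x$-coins. Mossel and Peres [11] show that finite automata yield exactly the rational functions over $\mathbb Q$ that map $(0,1)$ into $(0,1)$. Our problem differs in that there are $n$ fixed inputs, and exponential polynomials take the place of rational functions. We borrow from [11] the use of Pólya's positivity theorem.

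### 1.3. Results

*Noisy-or* depends only on the number of true inputs, and *mean* only on their proportion. These two properties define the families that we classify.

Section 2 shows that the functions with singly connected computation networks, with at most two parents per node, form a one-parameter family up to affine changes of the output. Section 3 develops the tool for the lower bounds. Section 4 treats all functions of the number of true inputs. Section 5 treats functions of the proportion that are continuous on at least one interval. All results concern exact representation.

## 2. Computation networks

We identify *true* and *false* with 1 and 0, and write $\#\boldsymbol x$ for the number of ones in a tuple $\boldsymbol x$. Logarithms are to base 2.

The *profile* of a combination function *comb* is the family of functions $f_n:\{0,\dots,n\}\to[0,1]$, where $f_n(k)$ is the value of *comb* on the multiset of $k$ ones and $n-k$ zeros. By [9, theorem 4.5], a multilinear combination function satisfies
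$$\mathit{comb}\{\!|p_1,\dots,p_n|\!\}=E[f_n(X_1+\dots+X_n)]$$
for independent binary $X_i$ with means $p_i$. Conversely, this equation defines a multilinear combination function from any profile. We may therefore work with profiles throughout.

A profile is *count-based* if $f_n(k)=f(k)$ for some $f:\mathbb N\to[0,1]$. It is *proportion-based* if $f_n(k)=g(k/n)$ for some $g:[0,1]\to[0,1]$.

**Definition 2.1.** A *computation network* for $f_n$ is a Bayesian network over Boolean variables, consisting of input nodes $\mathtt X_1,\dots,\mathtt X_n$ without parents or tables, any number of auxiliary nodes, and an output node $\mathtt A$, such that
$$P(\mathtt A=1\mid \mathtt X_1=x_1,\dots,\mathtt X_n=x_n)=f_n(\#\boldsymbol x)$$
for all $\boldsymbol x$. We denote by $tw(n)$ the least treewidth of the moral graph of such a network.

**Definition 2.2.** A *chain with $w$ states* for $f_n$ is a network satisfying the same equation, whose auxiliary nodes $\mathtt Y_0,\dots,\mathtt Y_n$ take at most $w$ values each. The node $\mathtt Y_0$ has no parents, $\mathtt Y_i$ has parents $\mathtt Y_{i-1}$ and $\mathtt X_i$, and $\mathtt A$ has parent $\mathtt Y_n$. The tables may depend on $i$ and $n$.

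For $w\ge2$, encoding each $\mathtt Y_i$ by $\lceil\log w\rceil$ Boolean nodes turns a chain into a computation network of treewidth at most $2\lceil \log w\rceil$. A chain with $n+1$ states can count the true inputs, so always
$$tw(n)\le 2\lceil\log(n+1)\rceil. \tag{1}$$

We first settle which functions decompose in just the way *noisy-or* and *mean* do.

**Theorem 2.3.** Let $n\ge2$ and $d(k)=f_n(k+1)-f_n(k)$. There is a singly connected computation network for $f_n$ with at most two parents per node iff there is a pair $(a,b)\ne(0,0)$ with
$$a\,d(k+1)=b\,d(k)\qquad(0\le k\le n-2). \tag{2}$$

*Proof.* Given such a network, delete all nodes that are not ancestors of $\mathtt A$, counting every node among its own ancestors. If an input is deleted, then $f_n$ is constant and (2) holds. Otherwise, note that every remaining node except $\mathtt A$ has exactly one child.

Choose a node $\mathtt Z$ that has at least two inputs among its ancestors, while none of its parents does. Then it has exactly two, and they influence $\mathtt A$ only through $\mathtt Z$. Let $p_0,p_1,p_2$ be the probabilities of $\mathtt Z=1$ when these inputs are $(0,0),(1,0),(1,1)$. Setting $k$ of the other inputs to 1 gives $f_n(k+i)=u_k+p_iv_k$ for $i=0,1,2$ and suitable $u_k,v_k$. Thus $d(k)=(p_1-p_0)v_k$ and $d(k+1)=(p_2-p_1)v_k$. Either $d$ vanishes identically, or $(a,b)=(p_1-p_0,\,p_2-p_1)$ is as required.

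Conversely, assume (2). If $a=0$, then $f_n$ depends only on the conjunction of the inputs, which a chain with two states computes. Otherwise put $\lambda=b/a$, $y_0=0$ and $y_{k+1}=1+\lambda y_k$, so that $f_n(k)=f_n(0)+d(0)y_k$.

Let $I_i$ be the convex hull of $y_0,\dots,y_i$. Both $y\mapsto y$ and $y\mapsto1+\lambda y$ map $I_{i-1}$ into $I_i$. We can therefore let $\mathtt Y_i$ range over the endpoints of $I_i$, with conditional expectation $\mathtt Y_{i-1}$ if $\mathtt X_i=0$, and $1+\lambda\mathtt Y_{i-1}$ if $\mathtt X_i=1$. Then $E[\mathtt Y_n]=y_{\#\boldsymbol x}$. Finally put $P(\mathtt A=1\mid\mathtt Y_n)=f_n(0)+d(0)\mathtt Y_n$. This lies in $[0,1]$, because the endpoints of $I_n$ are among the $y_k$. □

The parameter $\lambda=0$ gives *or*, which is the profile of *noisy-or*, and $\lambda=-1$ gives parity. For $\lambda=1$ the construction is the network for *mean* in [9].

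## 3. Cutting a network into many pieces

We write $[L]=\{0,\dots,L-1\}$. For $\boldsymbol s\in[L]^m$ we put $S=s_1+\dots+s_m$.

**Lemma 3.1.** Let $F$ be $f_n$ or $1-f_n$, and let $W=2^{tw(n)+1}$. Let $q,L,m\ge1$ and $k_0\geq0$ be integers with $2qLm\le n$ and $k_0\le n-qLm$. There are functions $h_{z,j}:[L]\to[0,\infty)$ such that
$$F(k_0+qS)=\sum_{z=1}^{W^{m-1}}\ \prod_{j=1}^m h_{z,j}(s_j)\qquad(\boldsymbol s\in[L]^m). \tag{3}$$
In particular, if $4L\le n$ and $k_0\le n-2L$, then the matrix $(F(k_0+i+j))_{i,j\in[L]}$ has rank at most $W$.

*Proof.* Take an optimal network and a rooted tree decomposition of width $tw(n)$ of its moral graph. By duplicating bags we may assume that every tree node has at most two children, and that each input has been assigned its own tree node, whose bag contains it.

The number $F(\#\boldsymbol x)$ is the sum, over all instantiations of the network, of a product of nonnegative factors. These are the tables, the indicator of the appropriate value of $\mathtt A$, and the indicators of $\mathtt X_i=x_i$. Place the last at the tree nodes assigned to the inputs, and every other factor at some bag containing its variables.

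Put $K=qL$. Choose a lowest tree node whose subtree has at least $K$ inputs assigned to it, and cut off this subtree. It has at most $2(K-1)+1<2K$ inputs. Since $n\ge2Km$, we can do this $m-1$ times and still have at least $K$ inputs left. We obtain $m$ pieces with at least $K$ inputs each.

A variable that occurs in two pieces lies in one of the $m-1$ bags at which we have cut. The variables in these bags have at most $W^{m-1}$ instantiations $z$. For fixed $z$, the sum over the other variables is a product of $m$ nonnegative functions, the $j$th of which depends only on the inputs assigned to the $j$th piece.

Now select $K$ inputs in each piece. In the $j$th piece set $qs_j$ of them to 1 and the rest to 0. Give the $n-Km$ unselected inputs fixed values, $k_0$ of them 1. This yields (3). The last statement is the case $q=1$, $m=2$. □

The next lemma says that when $L$ is much larger than $W^2$, the terms in (3) that carry any appreciable mass leave many of the $s_j$ uncertain.

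**Lemma 3.2.** Let $T:[L]^m\to[0,M]$ be a sum of at most $W^m$ products of nonnegative functions of single coordinates. Then the measure $\boldsymbol s\mapsto L^{-m}T(\boldsymbol s)$ is the sum of

(i) a nonnegative measure of total mass at most $M2^{-m}$, and

(ii) a nonnegative linear combination of product distributions $\nu_1\otimes\dots\otimes\nu_m$, in each of which at least $m/2$ factors satisfy
$$\max_s\nu_j(s)\le4W^2/L. \tag{4}$$

*Proof.* Write each nonzero product as $c\prod_jh_j(s_j)$ with $\max h_j=1$. It is bounded by $T$, so $c\le M$. Let $a_j$ be the average of $h_j$. The product contributes mass $c\prod_ja_j$, distributed according to the factors $\nu_j=h_j/(La_j)$, and (4) holds when $a_j\ge1/(4W^2)$. If this fails for more than $m/2$ indices, the mass is at most $M(2W)^{-m}$. All such products together have mass at most $M2^{-m}$. □

Both lemmas use only that the tables are nonnegative. The lower bounds below therefore also hold for representations of $f_n$ and $1-f_n$ by Markov networks with hidden Boolean variables.

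## 4. Counts

A sequence $u$ is *linear recurrent* if it satisfies a linear recurrence with constant coefficients. For all large $k$ it then has a unique representation $u(k)=\sum_ip_i(k)\lambda_i^k$, with nonzero polynomials $p_i$ and distinct nonzero complex numbers $\lambda_i$, called its *roots*. A root is *dominant* if it is a positive real that exceeds all other roots in modulus.

We call $u$ *Markovian* if $u(k)=\alpha P^k\beta$ for a finite stochastic matrix $P$, a probability row vector $\alpha$, and a column vector $\beta$ with entries in $[0,1]$.

**Theorem 4.1.** For a count-based profile $f_n(k)=f(k)$ the following are equivalent.

(i) $tw(n)$ is bounded.

(ii) $tw(n)=o(\log n)$.

(iii) $f$ is Markovian.

(iv) $f$ is linear recurrent, and for some $q\ge1$ each of the sequences $k\mapsto f(qk+r)$ and $k\mapsto1-f(qk+r)$, $0\le r<q$, is eventually zero or has a dominant root.

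If these conditions fail, then $tw(n)\ge\frac18\log n-O(1)$ for infinitely many $n$.

Thus, whenever bounded treewidth can be achieved at all, one finite Markov chain achieves it for all $n$. It makes one transition for each true input. This chain proves (iii)⇒(i), and (i)⇒(ii) is trivial. The following two lemmas complete the proof.

**Lemma 4.2.** If (iv) fails, then $tw(n)\ge\frac18\log n-O(1)$ for infinitely many $n$.

*Proof.* By Kronecker's theorem [13, chapter I], a sequence $f$ is linear recurrent if only finitely many of the matrices $(f(i+j))_{i,j\in[L]}$ are nonsingular. So if $f$ is not linear recurrent, lemma 3.1 gives $tw(4L)\ge\log L-1$ for infinitely many $L$.

Now let $f$ be linear recurrent. Choose $q$ such that $\lambda^q>0$ for every root $\lambda$ of $f$ or $1-f$ whose argument is a rational multiple of $\pi$. As (iv) fails, one of the sequences $u$ listed in (iv) has a root of maximal modulus $\rho$ that is not a positive real. By the choice of $q$, this root is $\rho e^{\mathrm i\theta}$ with $\theta/2\pi$ irrational. For $k\ge k_1$, say, we have
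$$v(k):=\rho^{-k}u(k)=\sum_ip_i(k)\mu_i^k,\qquad|\mu_i|\le1,\quad\mu_1=e^{\mathrm i\theta}.$$
Let $d$ be the largest degree of the $p_i$.

By Dirichlet's theorem there are arbitrarily large $L$ with $|\theta/2\pi-a/L|<L^{-2}$ for some $a$ coprime to $L$. For such $L$ put $m=L^3$, $n=2qL^4$ and $W=2^{tw(n)+1}$. It suffices to show that $48W^2>L$ when $L$ is large. Assume the contrary.

By lemma 3.1, and because $\rho^{-S}=\prod_j\rho^{-s_j}$, the function $T(\boldsymbol s)=v(k_1+S)$ satisfies the hypothesis of lemma 3.2, with $M=O(L^{4d})$. We estimate
$$\Gamma:=E\big[T(\boldsymbol s)e^{-\mathrm i\theta S}\big],$$
for uniformly distributed $\boldsymbol s$, in two ways.

Put $\ell=1/(16W^2)\ge1/L$. Modulo 1, the points $s\theta/2\pi$ with $s\in[L]$ are within $1/L$ of the distinct points $sa/L$. An arc of length $\ell$ therefore contains at most $\ell L+3$ of them. A distribution $\nu_j$ satisfying (4) gives these points total probability at most $\frac14+12W^2/L\le\frac12$. Hence, for a suitable phase $\phi$,
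$$\Big|\sum_s\nu_j(s)e^{-\mathrm i\theta s}\Big|=\sum_s\nu_j(s)\cos(\theta s+\phi)\le\tfrac12+\tfrac12\cos(\pi\ell)\le1-\ell^2\le 1-L^{-2}.$$
Lemma 3.2 now gives
$$|\Gamma|\le M(1-L^{-2})^{m/2}+M2^{-m}\le M(e^{-L/2}+2^{-m})\to0. \tag{5}$$

On the other hand, with $\zeta_i=\mu_ie^{-\mathrm i\theta}$,
$$\Gamma=\sum_i\mu_i^{k_1}E\big[p_i(k_1+S)\zeta_i^S\big].$$
For $i\ne1$ and large $L$ we have $|E[\zeta_i^{s_j}]|\le2/(L|1-\zeta_i|)\le\frac12$. Expand $p_i(k_1+S)$ into $O(m^d)$ monomials in $s_1,\dots,s_m$. Each is of size $O(L^d)$ and involves at most $d$ coordinates. By independence, the $i$th term is $O(m^dL^d2^{-m})$, which tends to 0.

The first term has modulus $|E[p_1(k_1+S)]|$. If $p_1$ is constant, this is a positive constant. If $p_1$ has degree $d_1\ge1$, it tends to infinity, because $E[S^{d_1}]\ge(Lm/4)^{d_1}$, while lower powers contribute $O((Lm)^{d_1-1})$. Either case contradicts (5). □

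**Lemma 4.3.** Condition (iv) implies (iii).

*Proof.* We use Soittola's theorem [15; 2, chapter 8]: a linear recurrent sequence of nonnegative reals with a dominant root has the form $\alpha B^k\beta$, where $\alpha$, $B$ and $\beta$ have nonnegative entries.

Markovian sequences are closed under $u\mapsto1-u$, under convex combinations, and under shifts $u(k)\mapsto u(k+K)$. A $[0,1]$-valued sequence is Markovian if one of its shifts is, as one sees by prefixing the chain with a deterministic path. Moreover, $f$ is Markovian if the $q$ sequences $f(qk+r)$ are. For this, run their chains side by side with a counter modulo $q$, advance them all whenever the counter returns to 0, and read the output from the chain that the counter indicates.

We claim that a nonnegative linear recurrent sequence $u$ with a dominant root $\rho<1$ has a Markovian shift. Write $u(k)=\alpha B^k\beta$ by Soittola's theorem. Delete all indices that do not lie on a path of positive weight from the support of $\alpha$ to that of $\beta$. Each entry of $B^k$ is then at most a constant times $u(k+c)$, for some fixed $c$, and so decays exponentially.

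Thus $v=\sum_{k\ge0}B^k\boldsymbol1$ is a positive vector with $Bv\le v$. With $D=\operatorname{diag}(v)$, the matrix $P=D^{-1}BD$ is substochastic. If $\gamma$ is the largest entry of $D^{-1}\beta$, then
$$u(k+K)=(\gamma\,\alpha B^KD)\,P^k\,(\gamma^{-1}D^{-1}\beta).$$
For large $K$ the entries of the first vector sum to at most 1. Adding an absorbing state with output 0 proves the claim.

Now let $u(k)=f(qk+r)$. If $u$ or $1-u$ is eventually zero or has a dominant root less than 1, then $u$ is Markovian by the above. Otherwise, being bounded, both have the dominant root 1 with a constant coefficient. So $u(k)=c+u'(k)$, where $0<c<1$ and all roots of $u'$ have modulus less than some $\rho\in(0,1)$. Choose $C>0$ with $|u'(k)|\le C\rho^k$ for all $k$, and write
$$u(k)=c\Big(1-\frac{C\rho^k}{c}\Big)+(1-c)\,\frac{u'(k)+C\rho^k}{1-c}.$$
The claim applies to both fractions. Hence a shift of $u$ is Markovian, and so is $u$. □

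**Example 4.4.** The profile $f(k)=\frac12+\frac14\cos k$ has the roots $1$ and $e^{\pm\mathrm i}$, and violates (iv). So $tw(n)$ is of order $\log n$ infinitely often. No single cut reveals this, since
$$f(i+j)=\frac16\sum_{t=0}^2\Big(1+\cos\big(i+\tfrac{2\pi t}3\big)\Big)\Big(1+\cos\big(j-\tfrac{2\pi t}3\big)\Big)$$
has nonnegative rank at most 3, and likewise for $1-f$. If negative entries are allowed, a chain of $3\times3$ matrices represents $f$ for every $n$.

## 5. Proportions

An *exponential polynomial* is a real function $G(x)=\sum_ip_i(x)e^{\lambda_ix}$, with complex polynomials $p_i$ and complex $\lambda_i$. Equivalently, $G(x)=\alpha e^{xB}\beta$ for a real square matrix $B$ and real vectors $\alpha,\beta$.

**Theorem 5.1.** Let $f_n(k)=g(k/n)$, where $g:[0,1]\to[0,1]$ is continuous on some nonempty open interval. The following are equivalent.

(i) $tw(n)$ is bounded.

(ii) There is a $w$ such that every $f_n$ has a chain with $w$ states.

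(iii) On the rationals in $(0,1)$, $g$ agrees with an exponential polynomial $G$ that is constant or satisfies $0<G(x)<1$ for all real $x\in(0,1)$.

If $g$ agrees on these rationals with a nonconstant exponential polynomial that takes the value 0 or 1 in $(0,1)$, then $tw(n)=\Theta(\log n)$.

### 5.1. Necessity

The first step is the classical argument for the Levi-Civita functional equation.

**Lemma 5.2.** Under the hypothesis of theorem 5.1, if $tw(n)$ is bounded, then $g$ agrees with an exponential polynomial on the rationals in $(0,1)$.

*Proof.* Let $W\ge2^{tw(n)+1}$ for all $n$. Choose rationals $a$ and $0<\delta\le\frac18$ such that $[a,a+3\delta]$ lies in the interval of continuity. Apply lemma 3.1 with $k_0=an$ and $L=\delta n+1$, where $n$ is a large common denominator. It shows that every matrix $(g(a+x_i+y_j))_{i,j}$ with rational $x_i,y_j\in[0,\delta]$ has rank at most $W$. By continuity the same holds for real arguments. So the functions $u_y(x)=g(a+x+y)$, $y\in[0,\delta]$, span a finite-dimensional subspace of $C[0,\delta]$.

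For smooth $\varphi$ with compact support in $(0,\delta)$, the function $u_\varphi=\int u_y\varphi(y)\,dy$ lies in this subspace and has derivative $-u_{\varphi'}$. The $u_\varphi$ thus form a finite-dimensional space that is closed under differentiation, and which therefore consists of exponential polynomials. This space is closed under uniform limits, so it contains $u_{\delta/2}$. Hence $g$ agrees with an exponential polynomial $G(x)=\alpha e^{xB}\beta$ on an interval $J$.

Put $\Delta=g-G$, and let $R$ be $W$ plus the dimension of $B$. Suppose that $\Delta(x)\ne0$ for a rational $x<1$ to the right of $J$. Let $n$ be a large multiple of its denominator, and let $k/n\le x$ be the first multiple of $1/n$ to the right of $J$ at which $\Delta$ is nonzero. The matrix
$$\big(\Delta((k-R+i+j)/n)\big)_{0\le i,j\le R}$$
is zero above its antidiagonal and nonzero on it, so it has rank $R+1$. But $g$ contributes rank at most $W$, by lemma 3.1, and $G$ at most the dimension of $B$. This is a contradiction. Points to the left of $J$ are treated by negating all inputs. □

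The second step excludes the values 0 and 1. The idea is that lemma 3.2 makes the sum $S$ approximately a mixture of wide normal distributions, and such a mixture cannot have a sharp dip.

**Lemma 5.3.** Let $g$ agree on the rationals in $(0,1)$ with a nonconstant exponential polynomial $G$, and let $G(x_0)\in\{0,1\}$ for some $x_0\in(0,1)$. Then $tw(n)=\Omega(\log n)$.

*Proof.* Passing to $1-g$ if necessary, let $G(x_0)=0$. As $G$ is analytic and nonnegative on $(0,1)$, there is an integer $a\ge1$ with $G(x)=\Theta(|x-x_0|^{2a})$ near $x_0$. For large $n$ put
$$L=\lfloor n^{1/(4a+12)}\rfloor,\qquad t=L^{2a+5},\qquad m=t^2,\qquad W=2^{tw(n)+1}.$$
We show that $8W^2>L$, which gives $tw(n)\ge\frac{\log n}{8a+24}-O(1)$. Assume the contrary.

Choose an integer $k_0$ such that $y=x_0n-k_0$ is within 1 of $m(L-1)/2$. Since $Lm=o(n)$, lemmas 3.1 and 3.2 apply to
$$T(\boldsymbol s)=n^{2a}g\big((k_0+S)/n\big)=\Theta(|S-y|^{2a}),$$
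with $M=O((Lm)^{2a})$. For uniformly distributed $\boldsymbol s$, define the measure $\mu(I)=E[T(\boldsymbol s)1_{S\in I}]$ on the reals. Put $I_r=[y-r,y+r]$.

We use the Berry–Esseen theorem [4, section XVI.5] in the following form. If a sum of independent variables with values in $[0,L]$ has variance $\sigma^2$, then its probability of lying in any interval is within $O(L/\sigma)$ of that given by the normal distribution with the same mean and variance.

For uniform $\boldsymbol s$ we have $\sigma=\Theta(Lt)$, so the error is $O(1/t)$. Hence $P(t/2\le|S-y|\le t)=\Omega(L^{-1})$ and $P(|S-y|\le t/L)=O(L^{-2})$. Hoeffding's inequality gives $E[|S-y|^{2a}]=O((Lt)^{2a})$. Therefore
$$\mu(I_t)=\Omega(t^{2a}L^{-1}),\qquad\mu(I_{t/L})=O(t^{2a}L^{-2a-2}),\qquad\mu(\mathbb R)=O(t^{2a}L^{2a}). \tag{6}$$

Now let $\nu$ be the law of $S$ under one of the product distributions of lemma 3.2. A factor satisfying (4) has no atom larger than $\frac12$, so two independent samples from it differ with probability at least $\frac12$. Its variance is thus at least $\frac14$. It follows that $\nu$ has variance $\sigma^2\ge t^2/8$. On intervals it differs from the corresponding normal distribution $\gamma$ by $O(L/t)=O(L^{-2a-4})$.

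Put $K=(\ln L)^{2/3}$. If the mean of $\gamma$ has distance at least $K\sigma+t$ from $y$, then $\gamma(I_t)\le e^{-K^2/2}$, which is smaller than every fixed power of $1/L$. Otherwise, since $t\le3\sigma$, all of $I_t$ is within $(K+6)\sigma$ of the mean. The density of $\gamma$ then varies on $I_t$ by a factor of at most $e^{6(K+6)}=L^{o(1)}$, so that $\gamma(I_t)\le L^{1+o(1)}\gamma(I_{t/L})$. In both cases, and uniformly in $\nu$,
$$\nu(I_t)\le L^{1+o(1)}\nu(I_{t/L})+L^{-2a-3+o(1)}.$$
Summing over the decomposition in lemma 3.2 and using the two upper bounds in (6), we obtain
$$\mu(I_t)\le L^{1+o(1)}\mu(I_{t/L})+L^{-2a-3+o(1)}\mu(\mathbb R)+M2^{-m}\le t^{2a}L^{-3+o(1)}.$$
This contradicts the lower bound in (6). □

### 5.2. Construction

Several copies of the network for *mean* supply independent random samples from the inputs, and with these one can realize polynomials. To realize $G$ exactly we must also account for the remainder of a polynomial approximation. We do this with a register that carries a sign, in the spirit of Turakainen's simulation of real matrices by stochastic ones [16]. The remainder has to be matched to $G$ at the two endpoints, where $G$ or $1-G$ may vanish.

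**Lemma 5.4.** Let $G$ be an exponential polynomial with $0<G<1$ on $(0,1)$. There is a $w$ such that for every $n$ the function $k\mapsto G(k/n)$ has a chain with $w$ states.

*Proof.* We use the $\ell_1$-norm for row vectors, the maximum norm for column vectors, and the maximal absolute row sum for matrices. Write
$$G(x)=\alpha_0e^{xB_0}\beta_0=\alpha_1e^{(1-x)B_1}\beta_1$$
with $\|\beta_i\|\le1$, and let $c\ge\|B_0\|,\|B_1\|$. Put $\xi_0=x$ and $\xi_1=1-x$.

*The polynomial part.* Zeros of $G$ and $1-G$ have finite order. So there are an integer $a\ge1$ and a $\kappa>0$ with
$$\min(G,1-G)\ge\kappa\, x^a(1-x)^a\quad\text{on }[0,1].$$
Put $\varepsilon=\kappa4^{-a}/8$. Evaluating at $x=\frac12$ shows that $\varepsilon\le\frac1{16}$. Choose $N\ge a$ so large that the vectors
$$\alpha_i'=\frac{e^c}{\varepsilon N!}\,\alpha_iB_i^N\qquad(i=0,1)$$
have norm at most 1.

Let $U$ be the minimum of $N$ independent uniform variables on $[0,1]$. It has density $N(1-u)^{N-1}$. Taylor's formula at $x=0$ and at $x=1$, with integral remainder, therefore reads $G=T_i+R_i$, where $T_i$ is a polynomial and
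$$R_i(x)=\varepsilon\,\xi_i^N\,E\big[e^{-c}\alpha_i'e^{\xi_iUB_i}\beta_i\big],\qquad|R_i|\le\varepsilon\,\xi_i^N. \tag{7}$$

Let $\varphi_i(x)$ be the probability that $i$ is the majority value among $2a-1$ independent binary variables with mean $x$. Then $\varphi_0+\varphi_1=1$, $\varphi_0\le4^a(1-x)^a$ and $\varphi_1\le4^ax^a$. Define the polynomials
$$p=\varphi_0T_0+\varphi_1T_1,\qquad\eta=\varphi_0\xi_0^N+\varphi_1\xi_1^N,\qquad Q_1=p-\varepsilon\eta,\qquad Q_0=1-p-\varepsilon\eta.$$
We have
$$G=Q_1+\varepsilon\eta+\varphi_0R_0+\varphi_1R_1. \tag{8}$$
By (7), $|G-p|\le\varepsilon\eta$. Also $2\varepsilon\eta\le\frac\kappa2x^a(1-x)^a$. Hence $Q_0$ and $Q_1$ are positive on $(0,1)$.

By Pólya's theorem [6, section 2.24], a polynomial that is positive on $[0,1]$ has positive coefficients in the basis $b_j=\binom Kjx^j(1-x)^{K-j}$ for all large $K$. We apply this after factoring out powers of $x$ and $1-x$. For some $K\ge N+2a-1$ we obtain
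$$Q_i=\sum_{j=0}^KQ_{i,j}\,b_j,\qquad Q_{i,j}\ge0.$$
None of these choices depends on $n$.

*The samples.* Let the $r$th input occupy the time interval $((r-1)/n,r/n]$, and let $x$ be the proportion of true inputs. Draw independent uniform times $t_1,\dots,t_K$ in $(0,1]$, and let $V_l$ be the value of the input at time $t_l$. The $V_l$ are independent with mean $x$.

For $i=0,1$ let $\mathcal E_i$ be the event that $V_1=\dots=V_N=1-i$ and the majority value of the next $2a-1$ samples is $i$. These events are disjoint, and $P(\mathcal E_i)=\varphi_i\xi_i^N$. If $\eta_j$ is the fraction of the 0/1-tuples with $j$ ones that lie in $\mathcal E_0\cup\mathcal E_1$, then $\eta=\sum_j\eta_jb_j$. Comparing coefficients in $Q_0+Q_1+2\varepsilon\eta=1$ gives
$$Q_{0,j}+Q_{1,j}=1-2\varepsilon\eta_j>0. \tag{9}$$

Let $\tau_i$ be the total time before $\min(t_1,\dots,t_N)$ that is occupied by inputs with value $1-i$. Given $\mathcal E_i$, the times $t_1,\dots,t_N$ are independent and uniform on a set of measure $\xi_i$. So, given $\mathcal E_i$, the variable $\tau_i$ is distributed as $\xi_iU$.

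*The registers.* For $i=0,1$ we keep a register $Z_i$, whose value is the zero vector or plus or minus a unit row vector. Every row vector of norm at most 1 is the expectation of some distribution on these values. Initially $Z_i$ has expectation $\alpha_i'$.

Let $\ell_{i,r}\in[0,1/n]$ be the contribution of the $r$th interval to $\tau_i$. In step $r$ we replace $Z_i$ by a random value with expectation $e^{-c/n}Z_ie^{\ell_{i,r}B_i}$. This is possible because the vector has norm at most 1. After $n$ steps,
$$E[Z_i\mid t_1,\dots,t_K]=e^{-c}\alpha_i'e^{\tau_iB_i}.$$
By (7), therefore,
$$\varepsilon\,E[Z_i\beta_i\,1_{\mathcal E_i}]=\varphi_iR_i. \tag{10}$$

*The output.* If $\mathcal E_i$ occurs, then with probability $2\varepsilon$ we consult register $i$, and set $\mathtt A=1$ with probability $(1+Z_i\beta_i)/2$. In all remaining cases we set $\mathtt A=1$ with probability $Q_{1,j}/(Q_{0,j}+Q_{1,j})$, where $j=V_1+\dots+V_K$.

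By (10), the registers contribute $\varepsilon\eta+\varphi_0R_0+\varphi_1R_1$ to $P(\mathtt A=1)$. By (9), the remaining cases contribute $\sum_jb_jQ_{1,j}=Q_1$. By (8), the total is $G(x)$.

*The chain.* Let $\mathtt Y_r$ record the two registers and, for each $l$, whether $t_l\le r/n$ and if so the value $V_l$. The number of states does not depend on $n$. Given the past, each pending $t_l$ independently falls into the next interval with probability $1/(n-r)$, and is then uniform in it. The numbers $\ell_{i,r+1}$ are determined by these positions, by $\mathtt X_{r+1}$ and by $\mathtt Y_r$. The positions are not needed later, so they can be integrated out of the transition table. The output rule uses only $\mathtt Y_n$. Thus we have a chain. □

*Proof of theorem 5.1.* Assume (iii). If $G$ is constant, a trivial chain represents $G(k/n)$, and otherwise lemma 5.4 provides one. Two further bits record whether a 0 and a 1 have been seen, and let us output $g(0)$ or $g(1)$ when all inputs are equal. This gives (ii), which implies (i). Lemmas 5.2 and 5.3 show that (i) implies (iii). The last statement follows from lemma 5.3 and (1). □

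**Example 5.5.** The functions $\sin(\pi x/2)$ and $0.99\cdot4x(1-x)$ have computation networks of bounded treewidth. The functions $4x(1-x)$ and $\sin(\pi x)$ require treewidth $\Theta(\log n)$, because they attain 1 at $x=\frac12$. For majority, $\sqrt x$ and the logistic function $1/(1+e^{-x})$ the treewidth is unbounded, because they do not agree with exponential polynomials.

## 6. Conclusion

We have characterized the count-based combination functions that have computation networks of bounded treewidth, and likewise the proportion-based ones with an interval of continuity. In both families, arbitrary networks of bounded treewidth can do no more than chains with boundedly many states.

Signed factorizations of bounded size exist for all linear recurrent sequences and all exponential polynomials. The requirement that the tables contain probabilities adds one obstruction in each family. For counts it is an oscillation of irrational frequency among the leading terms. For proportions it is certainty about the outcome at an interior point. Each obstruction forces the treewidth up to the order $\log n$ that is achieved by plain counting, the first for infinitely many $n$ and the second for all large $n$.

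We have not classified profiles with an arbitrary dependence on $n$, nor determined how fast the treewidth grows when $g$ is not an exponential polynomial. In particular, we do not know whether bounded treewidth implies the existence of chains with boundedly many states for every multilinear combination function.

## References

[1] F. Ablayev, A. Gainutdinova, K. Khadiev and A. Yakaryılmaz, Very narrow quantum OBDDs and width hierarchies for classical OBDDs, arXiv:1405.7849 (2014).

[2] J. Berstel and C. Reutenauer, *Noncommutative Rational Series with Applications* (Cambridge University Press, 2011).

[3] F.J. Díez and S.F. Galán, Efficient computation for the noisy MAX, International Journal of Intelligent Systems 18 (2003) 165–177.

[4] W. Feller, *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd edition (Wiley, 1971).

[5] I. Glasser, R. Sweke, N. Pancotti, J. Eisert and J.I. Cirac, Expressive power of tensor-network factorizations for probabilistic modeling, in: *Advances in Neural Information Processing Systems 32* (2019).

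[6] G.H. Hardy, J.E. Littlewood and G. Pólya, *Inequalities*, 2nd edition (Cambridge University Press, 1952).

[7] D. Heckerman, Causal independence for knowledge acquisition and inference, in: *Proceedings of the 9th Conference on Uncertainty in Artificial Intelligence* (1993).

[8] P. Hrubeš, On the nonnegative rank of distance matrices, Information Processing Letters 112 (2012) 457–461.

[9] M. Jaeger, Complex probabilistic modeling with recursive relational Bayesian networks, Annals of Mathematics and Artificial Intelligence 32 (2001) 179–220.

[10] M.S. Keane and G.L. O'Brien, A Bernoulli factory, ACM Transactions on Modeling and Computer Simulation 4 (1994) 213–219.

[11] E. Mossel and Y. Peres, New coins from old: computing with unknown bias, Combinatorica 25 (2005) 707–724.

[12] D.J. Rosenkrantz, M.V. Marathe, S.S. Ravi and A.K. Vullikanti, Bayesian inference in treewidth-bounded graphical models without indegree constraints, in: *Proceedings of the 30th Conference on Uncertainty in Artificial Intelligence* (2014).

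[13] R. Salem, *Algebraic Numbers and Fourier Analysis* (Heath, 1963).

[14] P. Savický and J. Vomlel, Exploiting tensor rank-one decomposition in probabilistic inference, Kybernetika 43 (2007) 747–764.

[15] M. Soittola, Positive rational sequences, Theoretical Computer Science 2 (1976) 317–322.

[16] P. Turakainen, Generalized automata and stochastic languages, Proceedings of the American Mathematical Society 21 (1969) 303–309.

[17] N.L. Zhang and D. Poole, Exploiting causal independence in Bayesian network inference, Journal of Artificial Intelligence Research 5 (1996) 301–328.
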